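\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\les}{\leqslant}
\newcommand{\ges}{\geqslant}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arsinh}{arsinh}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
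\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{\bf Exact Controllability of Backward-Structured McKean--Vlasov SDEs with Lipschitz Drift:\\
The Nonlinear Initial-Time Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
This paper treats global exact controllability of nonlinear backward-structured McKean--Vlasov equations with square-integrable controls. The drift is a time-independent, globally Lipschitz function of the state, the controls, and their joint law. No smallness is assumed. We compare the system with its isolated system, in which the law is replaced by the Dirac mass at the origin. On an interval with positive initial time, the system is controllable up to a deterministic translation if and only if the isolated system is exactly controllable. It follows that the system is exactly controllable on all such intervals if and only if the isolated system is, and the system itself is exactly controllable on all intervals starting at zero. For drifts that are odd up to a bounded term, two explicit subspace conditions are necessary and sufficient at positive initial times. For these drifts a weaker condition suffices at time zero, and it is also necessary if the law enters through a pair interaction up to a bounded term. In particular, the linear Hautus criteria remain necessary and sufficient under bounded Lipschitz perturbations of any size.

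\medskip
\noindent{\bf Key words.}
McKean--Vlasov SDEs, backward structure, nonlinear exact controllability, initial-time dichotomy, invariant subspaces, continuous selection.

\medskip
\noindent{\bf MSC codes.} 93B05, 93C10, 93E03, 60H10.

\section{Introduction}

Fix a complete probability space $(\Omega,\sF,\PP)$ carrying a standard one-dimensional Brownian motion $W$, and write $\FF=\{\sF_t\}_{t\ges0}$ for its augmented natural filtration. Points of $\HH=\R^n\times\R^n\times\R^m$ are written $\theta=(x,z,u)$. The space $\mathcal P_2(\HH)$ of probability measures with finite second moment carries the Wasserstein distance $\mathcal W_2$. We study the controlled McKean--Vlasov equation
\begin{equation}\label{sys}
dX(s)=f\big(\Theta(s),\PP_{\Theta(s)}\big)ds+z(s)dW(s),\qquad \Theta=(X,z,u),\quad s\in[t,T],
\end{equation}
where $\PP_{\Theta(s)}$ is the law of $\Theta(s)$. Our standing assumption is that $f:\HH\times\mathcal P_2(\HH)\to\R^n$ satisfies
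\begin{equation}\label{L}\tag{L}
|f(\theta,\mu)-f(\theta',\mu')|\les L\big(|\theta-\theta'|+\mathcal W_2(\mu,\mu')\big)
\end{equation}
for some $L>0$. The controls $u$ and $z$ are progressively measurable and square-integrable. Together with an initial state in $L^2_{\sF_t}(\Omega;\R^n)$ they determine $X$, and we call the triple $\Theta$ a {\it trajectory}. System \eqref{sys} is {\it exactly controllable} on $[t,T]$ if, for all $\eta\in L^2_{\sF_t}(\Omega;\R^n)$ and $\xi\in L^2_{\sF_T}(\Omega;\R^n)$, some trajectory satisfies $X(t)=\eta$ and $X(T)=\xi$. With \eqref{sys} we associate the {\it isolated system}
\begin{equation}\label{iso}
dX(s)=f_0(\Theta(s))ds+z(s)dW(s),\qquad f_0(\theta)=f(\theta,\delta_0).
\end{equation}

\medskip

For the linear drift
\begin{equation}\label{lin}
AX+\bar A\,\E X+Bu+\bar B\,\E u+Cz+\bar C\,\E z,
\end{equation}
Sun, Yuan, and Zuo \cite{syz} found that the initial times $t=0$ and $t>0$ lead to different Hautus criteria. They showed that exact controllability at positive initial times amounts to exact controllability at time zero together with exact controllability of \eqref{iso}. In that setting the role of \eqref{iso} has a simple explanation, since $f_0$ is the drift of $X-\E X$. For a nonlinear drift the centered state satisfies no closed equation. A control meant for one part of the population changes the law and thereby disturbs all the other parts. We ask whether the dichotomy survives, and what replaces the Hautus criteria.

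\medskip

The linear theory begins with Peng's rank condition \cite{peng}. Observability characterizations were given by Wang, Yang, Yong, and Yu \cite{wyyy}, and a Hautus test by Sun \cite{sun}. L\"u and Wang \cite{luwang} recently classified constant-coefficient systems with a diffusion control of any rank. Linear mean-field systems were studied by Goreac \cite{goreac}, by Yu \cite{yu}, who obtained Gramian and rank criteria at time zero, and by Goreac, Li, and Zhang \cite{glz}. The dichotomy of \cite{syz} has since been carried over to linear stabilizability \cite{syz2}.

Much less is known for nonlinear systems. For ODEs, Lukes \cite{lukes} proved by a compactness argument that bounded perturbations preserve linear controllability. Such arguments do not transfer directly to spaces of random variables. This obstacle is discussed in \cite{hlp}, where Carleman weights and a contraction circumvent it for stochastic parabolic equations. For McKean--Vlasov equations, sufficient conditions were obtained in \cite{park}, and Barbu \cite{barbu} controlled the terminal law through the Fokker--Planck equation. We know of no earlier necessary and sufficient condition for exact controllability of \eqref{sys} with a nonlinear interaction.

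\medskip

Our results are as follows.

\medskip

(i) {\it The dichotomy holds for every drift satisfying \eqref{L}.} Let $0<t<T$. Theorem \ref{thm:shape} shows that \eqref{sys} can be steered from every $\eta$ to a deterministic translate of every $\xi$ if and only if \eqref{iso} is exactly controllable on $[t,T]$. Thus the interaction, however strong, can affect only the controllability of the mean. Theorem \ref{thm:dich} deduces that
$$
\begin{array}{c}\text{\eqref{sys} is exactly controllable}\\ \text{on every $[t,T]$ with $t>0$}\end{array}
\Longleftrightarrow\
\left\{\begin{array}{l}\text{\eqref{sys} is exactly controllable on every $[0,T]$,}\\
\text{\eqref{iso} is so on every $[t,T]$ with $t>0$.}\end{array}\right.
$$
The equivalence also holds with ``some'' in place of ``every''.

\medskip

(ii) {\it For odd drifts there is an explicit criterion at positive initial times.} Let $\check\mu$ be the image of $\mu$ under $\theta\mapsto-\theta$, and assume that
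\begin{equation}\label{O}\tag{O}
\sup_{\theta,\mu}|f(\theta,\mu)+f(-\theta,\check\mu)|<\infty.
\end{equation}
By Theorem \ref{thm:pos}, system \eqref{sys} is exactly controllable on one, and then on every, interval with $t>0$ if and only if, for all subspaces $V\ne\R^n$ and $U\ne\R^n$,
\begin{gather}
\liminf_{R\to\infty}\frac1R\sup\big\{\dist(f_0(\theta),V):\ \theta\in V\times V\times\R^m,\ |\theta|\les R\big\}>0,\label{H1}\tag{H1}\\
\sup\Big\{\dist\Big(\int f(\theta,\mu)\mu(d\theta),U\Big):\ \mu\in\mathcal P_2(\HH),\ \int x\,\mu(d\theta)\in U\Big\}=\infty.\label{H2}\tag{H2}
\end{gather}
For \eqref{lin} these are equivalent to the two Hautus conditions of \cite{syz}. The drift need not be differentiable, triangular, affine in the control, or close to a linear map.

\medskip

(iii) {\it At time zero the obstruction is a pair of subspaces.} Under \eqref{O}, Theorem \ref{thm:zero} gives a sufficient condition in terms of one subspace for the mean and one for the fluctuations. The condition is also necessary when
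\begin{equation}\label{P}\tag{P}
f(\theta,\mu)-\int k(\theta,\theta')\mu(d\theta')\ \text{ is bounded for some Lipschitz } k:\HH\times\HH\to\R^n.
\end{equation}
We do not claim necessity without \eqref{P}. Both criteria of \cite{syz} extend to bounded Lipschitz perturbations of \eqref{lin}; see Corollary \ref{cor:lin}.

\medskip

The proof of (i) rests on two observations. First, a perturbation of size $M$ can be overcome by using a control of size $M$ with probability of order $1/M$. This costs only $\sqrt M$ in $L^2$, which is why no smallness is needed. Second, although the controls do not range over a compact set, the drifts obtained by freezing the law do, in a weak topology. We take the fixed point in this set of drifts.

Several tools are borrowed. Weak topologies on vector fields are classical for ODEs \cite{artstein}, and Lemma \ref{lem:compact} is close to the BSDE stability theorem of Hu and Peng \cite{hupeng}. The iteration in Lemma \ref{lem:select} follows the proofs of the theorems of Graves \cite{graves} and Michael \cite{michael}. Section \ref{sec:zero} adapts the saturation method of Jurdjevic and Kupka \cite{jk} and Agrachev and Sarychev \cite{as}, including its topological last step.

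\medskip

Section \ref{sec:zero} deals with the zero initial time. Section \ref{sec:pos} proves the dichotomy and then the positive-time criterion. Section \ref{sec:rel} compares the results with the linear theory and gives examples.

\section{Exact Controllability from Time Zero}\label{sec:zero}

We write $L^2_\FF(t,T;\R^k)$ for the space of progressively measurable square-integrable processes and set $\cU[t,T]=L^2_\FF(t,T;\R^m)$. The $L^2$ norm of a random variable or of a process is denoted by $\|\cdot\|$, so that $\|v\|^2=\int_t^T\|v(s)\|^2ds$. With $\E_t=\E[\,\cdot\,|\sF_t]$, we define for a random variable $\xi$ and a process $v$
$$
|\xi|_t=\big(\E_t|\xi|^2\big)^{1/2},\qquad |v|_t=\Big(\E_t\int_t^T|v(s)|^2ds\Big)^{1/2}.
$$
For $q\in L^2_\FF(t,T;\R^n)$ with primitive $Q(s)=\int_t^sq(r)dr$, we use the weaker norm
$$
\|q\|_*=\|Q(T)\|+\|Q\|.
$$
For a square-integrable $\HH$-valued random variable $\vartheta$, put $F(\vartheta)=f(\vartheta,\PP_\vartheta)$. Then
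$$
\|F(\vartheta)-F(\vartheta')\|\les2L\|\vartheta-\vartheta'\|.
$$
The orthogonal projections onto a subspace $V\subseteq\R^n$ and onto $V^\perp$ are $\pi_V$ and $\pi_V^\perp$. The constant $K$ may change at each occurrence.

All forward and backward equations below have Lipschitz coefficients and hence unique square-integrable adapted solutions; see \cite{pp} and \cite[Section 4.2]{cd}. For $s>0$ the $\sigma$-field $\sF_s$ is atomless. Given an event in $\sF_s$, it therefore carries a sequence of independent random variables with prescribed laws that is independent of this event. Finally, a control or a trajectory on $[0,\tau]$ is a functional of $W$. Evaluating it at $W(t+\cdot)-W(t)$ gives its {\it shift}, which is a control or a trajectory on $[t,t+\tau]$ independent of $\sF_t$.

We need the usual BSDE estimate in two forms.

\begin{lemma}\label{lem:est}
Let $dD=(b+q)ds+\Gamma dW$ on $[t,T]$, where $D(t)\in L^2_{\sF_t}(\Omega;\R^n)$ and $b,q,\Gamma\in L^2_\FF(t,T;\R^n)$. The following hold with $K$ depending only on $L$ and $T-t$.
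\begin{enumerate}[\rm(i)]
\item If $q=0$ and $|b|\les L(|D|+|\Gamma|)+\beta$ with $\beta\in L^2_\FF(t,T;\R)$, then
$$
|D(t)|+|D|_t+|\Gamma|_t\les K\big(|D(T)|_t+|\beta|_t\big)\quad\text{a.s.}
$$
\item If $\|b(s)\|\les2L(\|D(s)\|+\|\Gamma(s)\|)+\beta(s)$ with $\beta\in L^2(t,T)$, then
$$
\|D(t)\|+\|D\|+\|\Gamma\|\les K\big(\|D(T)\|+\|\beta\|+\|q\|_*\big).
$$
\end{enumerate}
\end{lemma}

\begin{proof}
In case (i), for a large $\gamma$ depending only on $L$,
$$
2|\langle D,b\rangle|\les(\gamma-1)|D|^2+\tfrac12|\Gamma|^2+\beta^2.
$$
Apply It\^o's formula to $e^{\gamma(s-t)}|D(s)|^2$ and take $\E_t$. In case (ii) the same inequality holds in expectation, which proves the claim for $q=0$. For general $q$, apply this to $D-Q$, with $\beta(s)+2L\|Q(s)\|$ in place of $\beta(s)$.
\end{proof}

\subsection{Coarsely invariant pairs and additional control directions}

For subspaces $U,V\subseteq\R^n$, define an orthogonal projection of $L^2(\Omega;\R^n)$ by
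$$
\Pi h=\pi_U^\perp\E h+\pi_V^\perp(h-\E h).
$$
For $s>0$, introduce the linear spaces
\begin{align*}
H_s(U,V)&=\big\{h\in L^2_{\sF_s}(\Omega;\R^n):\ \E h\in U,\ h-\E h\in V\text{ a.s.}\big\},\\
M_s(U,V)&=\big\{(X,z,u)\in L^2_{\sF_s}(\Omega;\HH):\ X\in H_s(U,V),\ z\in V\text{ a.s.}\big\}.
\end{align*}
We call $(U,V)$ {\it coarsely invariant} if
$$
\sup\big\{\E|\Pi F(\vartheta)|:\ \vartheta\in M_s(U,V)\big\}<\infty.
$$
This condition involves only the law of $\vartheta$, so it does not depend on $s>0$. Since $\E[\Pi h]=\pi_U^\perp\E h$, it holds exactly when both
\begin{equation}\label{parts}
|\pi_U^\perp\E F(\vartheta)|\qquad\text{and}\qquad\E\big|\pi_V^\perp[F(\vartheta)-\E F(\vartheta)]\big|
\end{equation}
are bounded on $M_s(U,V)$.

The next lemma shows that a pair which is not coarsely invariant produces a new direction. Put $G(\vartheta)=F(\vartheta)-F(0)$.

\begin{lemma}\label{lem:dir}
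Assume \eqref{O}, and suppose that $(U,V)$ is not coarsely invariant. Then there are subspaces $U'\supseteq U$ and $V'\supseteq V$, with $(U',V')\ne(U,V)$, that have the following property. For all $s>0$, $h\in H_s(U',V')$, and $\eps>0$, there are $h'\in H_s(U,V)$ and finitely many $\vartheta_j\in M_s(U,V)$ and $\alpha_j\ges0$ such that
\begin{equation}\label{dir}
\sum_j|\alpha_j|<\eps,\qquad\Big\|h-h'-\sum_j\alpha_jG(\vartheta_j)\Big\|<\eps.
\end{equation}
\end{lemma}

\begin{proof}
Let $\cC_s$ be the set of $h\in L^2_{\sF_s}(\Omega;\R^n)$ for which \eqref{dir} can be achieved, for every $\eps$, with coefficients $\alpha_j$ of either sign. This is a closed subspace containing $H_s(U,V)$. It does not change if $G$ is replaced by $F$. By \eqref{O}, a term $\alpha_jG(\vartheta_j)$ with $\alpha_j<0$ differs from $|\alpha_j|G(-\vartheta_j)$ by at most $K|\alpha_j|$. It therefore suffices to find a larger pair, independent of $s$, with $H_s(U',V')\subseteq\cC_s$.

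\medskip

Suppose that the first quantity in \eqref{parts} is unbounded. Choose laws $\mu_k$ of elements of $M_1(U,V)$ such that $d_k=\int f(\cdot,\mu_k)d\mu_k$ satisfies
$$
c_k=|\pi_U^\perp d_k|\to\infty,\qquad c_k^{-1}\pi_U^\perp d_k\to\mathbf e.
$$
Let $\vartheta_1,\vartheta_2,\ldots$ be independent and $\sF_s$-measurable, with law $\mu_k$. Then
$$
\frac1{Nc_k}\sum_{j=1}^NF(\vartheta_j)\to c_k^{-1}d_k\quad\text{in }L^2\text{ as }N\to\infty.
$$
The coefficients add up to $c_k^{-1}$, and $\pi_Ud_k\in H_s(U,V)$. Hence $\mathbf e\in\cC_s$, and we take $(U',V')=(U+\R\mathbf e,V)$.

\medskip

Suppose next that the second quantity in \eqref{parts} is unbounded. Then there are a unit vector $\ell\in V^\perp$ and laws $\mu_k$ of elements of $M_1(U,V)$ such that $\psi_k=\langle\ell,f(\cdot,\mu_k)\rangle$ satisfies $\int|\psi_k-\int\psi_kd\mu_k|d\mu_k\to\infty$. Let $m_k$ be a median of $\psi_k$ under $\mu_k$. Write $\mu_k=\frac12(\mu_k^++\mu_k^-)$, where the probability measures $\mu_k^+$ and $\mu_k^-$ are concentrated on $\{\psi_k\ges m_k\}$ and $\{\psi_k\les m_k\}$, respectively. Now put $d_k=\int f(\cdot,\mu_k)d(\mu_k^+-\mu_k^-)$. Then
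$$
c_k=|\pi_V^\perp d_k|\ges\langle\ell,d_k\rangle=2\int|\psi_k-m_k|d\mu_k
\ges\int\Big|\psi_k-\int\psi_kd\mu_k\Big|d\mu_k\to\infty.
$$
Along a subsequence, $c_k^{-1}\pi_V^\perp d_k$ tends to a unit vector $\mathbf e\in V^\perp$.

Let $E\in\sF_s$ have probability $1/2$. Take $\sF_s$-measurable variables $\vartheta_j^\pm$ with laws $\mu_k^\pm$, independent of each other and of $E$. Both
$$
\vartheta_j=\vartheta_j^+1_E+\vartheta_j^-1_{E^c}\qquad\text{and}\qquad\vartheta_j'=\vartheta_j^-1_E+\vartheta_j^+1_{E^c}
$$
have law $\mu_k$, and
$$
\frac1{Nc_k}\sum_{j=1}^N\big[F(\vartheta_j)-F(\vartheta'_j)\big]\to c_k^{-1}(1_E-1_{E^c})d_k\quad\text{in }L^2.
$$
Since $(1_E-1_{E^c})\pi_Vd_k\in H_s(U,V)$, we obtain $(1_E-1_{E^c})\mathbf e\in\cC_s$.

The variables $1_E-1_{E^c}$ span a dense subspace of the centered variables in $L^2_{\sF_s}(\Omega;\R)$. Indeed, let $\psi$ be orthogonal to all of them, and let $m_0$ be a median of $\psi$. Choosing $E$ with $\{\psi>m_0\}\subseteq E\subseteq\{\psi\ges m_0\}$ gives $\E|\psi-m_0|=0$, so $\psi$ is constant. We may thus take $(U',V')=(U,V+\R\mathbf e)$.
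\end{proof}

Fix $T>0$ and $\xi\in L^2_{\sF_T}(\Omega;\R^n)$. We add a fictitious control $r$ to the drift and write $\cJ(u,r)=Y(0)\in\R^n$, where
\begin{equation}\label{ext}
dY=[F(Y,Z,u)+r]ds+ZdW,\qquad Y(T)=\xi.
\end{equation}
Let $\cH(U,V)$ consist of all $r\in L^2_\FF(0,T;\R^n)$ with $r(s)\in H_s(U,V)$ for a.e.\ $s$. The direction found in Lemma \ref{lem:dir} can be removed from $r$ at the price of a small error, continuously in a parameter.

\begin{lemma}\label{lem:remove}
Let $(U,V)$ and $(U',V')$ be as in Lemma \ref{lem:dir}, and let $\Lambda\subset\R^n$ be compact. For every continuous map $x\mapsto(u_x,r_x)$ from $\Lambda$ to $\cU[0,T]\times\cH(U',V')$ and every $\delta>0$, there is a continuous map $x\mapsto(\tilde u_x,\tilde r_x)$ from $\Lambda$ to $\cU[0,T]\times\cH(U,V)$ such that
$$
|\cJ(\tilde u_x,\tilde r_x)-\cJ(u_x,r_x)|\les\delta,\qquad x\in\Lambda.
$$
\end{lemma}

\begin{proof}
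In this proof $K$ depends only on $L$ and $T$. Let $\Theta_x=(Y_x,Z_x,u_x)$ be given by \eqref{ext}. These processes form a compact subset of $L^2_\FF(0,T;\HH)$. Hence
$$
\omega(\eps)=\sup\big\{\|1_\Sigma\Theta_x\|:\ x\in\Lambda,\ \Sigma\subseteq[0,T]\text{ of measure at most }\eps T\big\}
$$
tends to zero with $\eps$. Fix $\eps\in(0,1)$.

\medskip

{\it Step 1: step processes.} An element of $\cH(U',V')$ is approximated in $L^2$ by replacing it, on each cell of a fine grid, with its average over the preceding cell. We may also set it to zero on the first and last cells. Compactness and a partition of unity then give continuous functions $\varphi_1,\ldots,\varphi_I\ges0$ on $\Lambda$ with sum one, a grid $s_l=lT/N$, and $h_{il}\in H_{s_l}(U',V')$ such that
$$
\Big\|r_x-\sum_{i=1}^I\sum_{l=1}^{N-2}\varphi_i(x)h_{il}1_{[s_l,s_{l+1})}\Big\|\les\eps,\qquad x\in\Lambda.
$$
Apply Lemma \ref{lem:dir} to each $h_{il}$ with tolerance $\eps/I$. This gives $h'_{il}$, $\vartheta_{ilj}$, and $\alpha_{ilj}$. Set
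$$
r'_x=\sum_{i,l}\varphi_i(x)h'_{il}1_{[s_l,s_{l+1})},\qquad
r''_x=\sum_{i,l,j}\varphi_i(x)\alpha_{ilj}G(\vartheta_{ilj})1_{[s_l,s_{l+1})}.
$$
Then $r'_x\in\cH(U,V)$ and $\|r_x-r'_x-r''_x\|\les K\eps$.

\medskip

{\it Step 2: short pulses.} Cut each $[s_l,s_{l+1})$, $1\les l\les N-2$, into $N'$ equal pieces. Inside each piece choose disjoint intervals, indexed by $(i,j)$, of relative lengths $\alpha_{ilj}$. This is possible because $\sum_{i,j}\alpha_{ilj}<\eps$. Let $w_x=\vartheta_{ilj}$ on the initial fraction $\varphi_i(x)$ of each such interval, and let $w_x=0$ elsewhere. Then $w_x(s)\in M_s(U,V)$, the map $x\mapsto w_x$ is continuous in $L^2$, and $w_x$ vanishes outside a subset of $[0,s_{N-1}]$ of measure at most $\eps T$.

The processes $G(w_x)$ and $r''_x$ have the same integral over every piece. Their values are bounded in $L^2(\Omega)$ uniformly in $s$, $x$, and $N'$. For large $N'$ it follows that
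$$
q_x=r_x-r'_x-G(w_x)\quad\text{satisfies}\quad\|q_x\|_*\les K\eps,\qquad x\in\Lambda.
$$
Moreover,
\begin{equation}\label{pulse}
F(\Theta_x)+r_x=F(\Theta_x+w_x)+r'_x+q_x+\beta_x,
\end{equation}
where $\beta_x=F(\Theta_x)-F(0)+F(w_x)-F(\Theta_x+w_x)$. We have $\beta_x(s)=0$ when $w_x(s)=0$, and always $\|\beta_x(s)\|\les4L\|\Theta_x(s)\|$. Thus $\|\beta_x\|\les4L\omega(\eps)$.

\medskip

{\it Step 3: realizing the pulses.} Write $w_x=(w^1_x,w^2_x,w^3_x)$. For $\lambda>0$, put
$$
R_x(s)=\lambda\int_0^se^{-\lambda(s-s')}w^1_x(s')ds'+\int_0^se^{-\lambda(s-s')}w^2_x(s')dW(s').
$$
The stochastic integral is centered and $V$-valued, so $R_x\in\cH(U,V)$. Its second moment is $O(1/\lambda)$, uniformly in $s$ and $x$. The first integral converges to $w^1_x$ in $L^2_\FF$, uniformly on this compact family. Its value at $T$ tends to zero uniformly, because $w_x$ vanishes on $(s_{N-1},T]$. We fix $\lambda$ so that
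$$
\|R_x-w^1_x\|+\|R_x(T)\|\les\eps,\qquad x\in\Lambda.
$$
Define
$$
X=Y_x+R_x,\quad z=Z_x+w^2_x,\quad\tilde u_x=u_x+w^3_x,\quad\tilde r_x=r'_x+\lambda(w^1_x-R_x).
$$
Then $(\tilde u_x,\tilde r_x)\in\cU[0,T]\times\cH(U,V)$ is continuous in $x$. By \eqref{pulse},
$$
dX=\big[F(X+w^1_x-R_x,z,\tilde u_x)+\tilde r_x+q_x+\beta_x\big]ds+zdW,
$$
with $X(0)=\cJ(u_x,r_x)$ and $X(T)=\xi+R_x(T)$. Subtract the solution of \eqref{ext} with controls $(\tilde u_x,\tilde r_x)$. Lemma \ref{lem:est}(ii) gives
$$
|\cJ(\tilde u_x,\tilde r_x)-\cJ(u_x,r_x)|\les K(\eps+\omega(\eps)),
$$
which is at most $\delta$ for small $\eps$.
\end{proof}

\subsection{The zero-time criterion}

We first record the obstruction created by a bound in $L^2$.

\begin{lemma}\label{lem:obstr}
Suppose that $U\ne\R^n$ and that $\|\Pi F(\vartheta)\|$ is bounded on $M_s(U,V)$. Then \eqref{sys} is not exactly controllable on any $[0,T]$.
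\end{lemma}

\begin{proof}
Let $\Theta$ be a trajectory with $X(T)=0$, and set $D=\Pi X$ and $\Gamma=\pi_V^\perp z$. Then $dD=\Pi F(\Theta)ds+\Gamma dW$. Since $(X-D,z-\Gamma,u)(s)\in M_s(U,V)$,
$$
\|\Pi F(\Theta(s))\|\les K+2L\big(\|D(s)\|+\|\Gamma(s)\|\big).
$$
By Lemma \ref{lem:est}(ii), $|\pi_U^\perp X(0)|$ is bounded by a constant independent of the trajectory. Hence some initial states cannot be steered to zero.
\end{proof}

\begin{theorem}\label{thm:zero}
Assume \eqref{L} and \eqref{O}, and consider the following statements:
\begin{enumerate}[\rm(i)]
\item Every coarsely invariant pair $(U,V)$ has $U=\R^n$.
\item System \eqref{sys} is exactly controllable on $[0,T]$ for every $T>0$.
\item System \eqref{sys} is exactly controllable on $[0,T]$ for some $T>0$.
\end{enumerate}
Then {\rm(i)}$\Rightarrow${\rm(ii)}$\Rightarrow${\rm(iii)}. If \eqref{P} also holds, the three statements are equivalent.
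\end{theorem}

\begin{proof}
Assume (i), and fix $T$, $\xi$, and $x_0\in\R^n$. Starting from $(\{0\},\{0\})$, we can apply Lemma \ref{lem:dir} as long as the first subspace is proper. After at most $2n$ steps we reach a pair $(\R^n,V)$.

Let $\Lambda$ be the closed unit ball centered at $x_0$. For $x\in\Lambda$ and $0<\eps<T$, put
$$
y_x(s)=(1-s/\eps)^+\big(x-\cJ(0,0)\big),\qquad r_x=\dot y_x\in\cH(\R^n,V).
$$
Let $(Y,Z)$ solve \eqref{ext} with $u=0$ and $r=0$. Then $Y+y_x$ goes from $x$ to $\xi$. It satisfies \eqref{ext} with controls $(0,r_x)$, up to a drift error of norm at most $2L\|y_x\|=O(\sqrt\eps)$. By Lemma \ref{lem:est}(ii), $|\cJ(0,r_x)-x|\les1/2$ on $\Lambda$ for small $\eps$.

Now apply Lemma \ref{lem:remove} backward along the chain of pairs. Since $\cH(\{0\},\{0\})=\{0\}$, we obtain a continuous family $u_x$ with $|\cJ(u_x,0)-x|\les1$ on $\Lambda$. By Brouwer's theorem, the map $x\mapsto x_0+x-\cJ(u_x,0)$ has a fixed point in $\Lambda$. At this point $\cJ(u_x,0)=x_0$, which proves (ii). Clearly (ii) implies (iii).

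\medskip

Finally, assume \eqref{P}, and let $(U,V)$ be coarsely invariant. Let $\mu$ be the law of an element $(X,z,u)$ of $M_s(U,V)$, and put $\bar\theta=(\E X,0,0)$. Fix $\theta_1,\theta_2$ in the affine space $\bar\theta+V\times V\times\R^m$, which carries $\mu$, and set
$$
\Delta(\nu)=\pi_V^\perp[f(\theta_1,\nu)-f(\theta_2,\nu)],\qquad
\nu_0=\tfrac14\big(\delta_{\theta_1}+\delta_{\theta_2}+\delta_{2\bar\theta-\theta_1}+\delta_{2\bar\theta-\theta_2}\big).
$$
Both $\nu_0$ and $\nu_1=\frac12(\mu+\nu_0)$ are laws of elements of $M_s(U,V)$. Both give mass at least $1/8$ to each of $\theta_1$ and $\theta_2$. The bound on the second quantity in \eqref{parts} therefore yields $|\Delta(\nu_0)|+|\Delta(\nu_1)|\les K$. By \eqref{P},
$$
|\Delta(\mu)-2\Delta(\nu_1)+\Delta(\nu_0)|\les K.
$$
Hence $|\Delta(\mu)|\les K$, with $K$ independent of $\mu$, $\theta_1$, and $\theta_2$. Integrating in $\theta_2$ against $\mu$ and using the bound on the first quantity in \eqref{parts}, we get $|\Pi F(\vartheta)|\les K$ a.s.\ for all $\vartheta\in M_s(U,V)$. By Lemma \ref{lem:obstr}, (iii) forces $U=\R^n$.
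\end{proof}

\section{Exact Controllability from Positive Initial Times}\label{sec:pos}

In the first two subsections only \eqref{L} is assumed.

\subsection{Controllability up to translations}

For $\tau>0$ and $v\in\cU[0,\tau]$, let $J_0(v)=Y(0)$, where
\begin{equation}\label{J0}
dY=f_0(Y,Z,v)ds+ZdW,\qquad Y(\tau)=0.
\end{equation}
We say that {\it condition $({\rm I}_\tau)$} holds if there is $\kappa>0$ such that each $x\in\R^n$ admits $v\in\cU[0,\tau]$ with
\begin{equation}\label{I}
\|v\|\les\kappa(1+|x|),\qquad|J_0(v)-x|\les\kappa+\frac{|x|}{4\sqrt n}.
\end{equation}
This is a rough form of null controllability of the isolated system, with linear cost. It is necessary because a rare and very large initial state sees the law only as a bounded perturbation.

\begin{proposition}\label{prop:nec}
Let $0<t<T$ and $\tau=T-t$. Suppose that for every $\eta\in L^2_{\sF_t}(\Omega;\R^n)$ there is a trajectory of \eqref{sys} for which $X(t)-\eta$ and $X(T)$ are deterministic. Then $({\rm I}_\tau)$ holds.
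\end{proposition}

\begin{proof}
It is enough to show that
$$
\phi(x)=\inf_{v\in\cU[0,\tau]}\Big\{\frac{\|v\|}{1+|x|}+|J_0(v)-x|\Big\}
$$
is bounded. For $u\in\cU[t,T]$, let $Y^u$ solve the BSDE on $[t,T]$ with drift $f_0$, control $u$, and terminal value zero. For each $x$,
\begin{equation}\label{cond}
\phi(x)\les\frac{|u|_t}{1+|x|}+|Y^u(t)-x|\quad\text{a.s.}
\end{equation}
Indeed, this is immediate when $u=\sum_i1_{E_i}v_i$, where $\{E_i\}$ is a finite $\sF_t$-measurable partition and the $v_i$ are shifted controls. Such controls are dense in $\cU[t,T]$, and the right-hand side is continuous from $\cU[t,T]$ to $L^2(\Omega)$.

Suppose that $\phi(x_j)\ges4^j$ for $j\ges1$. Since $t>0$, there are disjoint $E_j\in\sF_t$ with $\PP(E_j)=4^{-j}(1+|x_j|)^{-2}$. Then $\eta=\sum_jx_j1_{E_j}$ is square-integrable. Let $\Theta=(X,z,u)$ be a trajectory provided by the hypothesis. We have
$$
|F(\Theta(s))-f_0(\Theta(s))|\les L\|\Theta(s)\|,
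$$
and this bound is deterministic. Lemma \ref{lem:est}(i), applied to $X-Y^u$, gives a constant $c$ with $|Y^u(t)-\eta|\les c$ a.s. By \eqref{cond}, $|u|_t\ges(4^j-c)(1+|x_j|)$ on $E_j$. Hence
$$
\|u\|^2\ges\sum_j4^{-j}\big[(4^j-c)^+\big]^2=\infty,
$$
a contradiction.
\end{proof}

We turn to sufficiency. Until the end of the proof of Proposition \ref{prop:suff}, fix $0\les t<T$ and assume $({\rm I}_\tau)$ with $\tau=T-t$. Fix also $\eta\in L^2_{\sF_t}(\Omega;\R^n)$ and $\xi\in L^2_{\sF_T}(\Omega;\R^n)$, and put
$$
a=1+\|\eta\|+\|\xi\|,\qquad\cU=\cU[t,T].
$$
The constants $K,K_0,K_1$ depend only on $n$, $L$, $|f_0(0)|$, $\tau$, and $\kappa$. In particular, they do not depend on $\eta$, $\xi$, or the number $M$ introduced next.

For $M\ges\sqrt\tau\,|f_0(0)|$, let $\cG_M$ be the set of deterministic measurable maps $g:[t,T]\times\HH\to\R^n$ such that $g(s,\cdot)$ is $L$-Lipschitz and $g(s,0)=0$ for a.e.\ $s$, and
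\begin{equation}\label{GM}
\int_t^T\sup_{\theta\in\HH}|g(s,\theta)-f_0(\theta)|^2ds\les M^2.
\end{equation}
We regard $\cG_M$ as a subset of the Hilbert space $L^2([t,T]\times\HH;\R^n)$, where $\HH$ carries the standard Gaussian measure, and we give it the {\it weak} topology. For $g\in\cG_M$ and $u\in\cU$, put $J(g,u)=Y(t)$, where
\begin{equation}\label{frozen}
dY=g(s,Y,Z,u)ds+ZdW,\qquad Y(T)=\xi.
\end{equation}
Since $g(s,0)=0$, Lemma \ref{lem:est}(i) gives bounds that do not involve $M$:
\begin{equation}\label{apriori}
|J(g,u)|\les K(|\xi|_t+|u|_t),\qquad\|Y\|+\|Z\|\les K(\|\xi\|+\|u\|).
\end{equation}

\begin{lemma}\label{lem:compact}
The set $\cG_M$ is nonempty, convex, compact, and metrizable. The map $(g,u)\mapsto(J(g,u),Y,Z)$ is continuous from $\cG_M\times\cU$ into the corresponding $L^2$ spaces with their norm topologies.
\end{lemma}

\begin{proof}
The set contains $f_0-f_0(0)$, and it is convex and bounded. A norm-convergent sequence in $\cG_M$ has a subsequence that converges almost everywhere. By the Lipschitz bound, for a.e.\ $s$ this subsequence converges at every $\theta$. Fatou's lemma then gives \eqref{GM} for the limit. So $\cG_M$ is norm closed. As a bounded closed convex subset of a separable Hilbert space, it is weakly compact and metrizable.

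By Lemma \ref{lem:est}, the solution is Lipschitz in $u$, uniformly in $g$. It remains to fix $u$ and let $g_k\to g$ weakly. For a measurable set $\Sigma\subseteq[t,T]$, the functions $\theta\mapsto\int_\Sigma(g_k-g)(s,\theta)ds$ are uniformly Lipschitz, and their Gaussian averages over each ball tend to zero. They therefore tend to zero pointwise. Consequently,
$$
\int_t^s(g_k-g)(r,\vartheta(r))dr\to0,\qquad s\in[t,T],
$$
for every measurable path $\vartheta$ with finitely many values. By the Lipschitz bound, this extends to all $\vartheta\in L^1(t,T;\HH)$.

Apply this to the paths of $\Theta=(Y,Z,u)$, the solution for $g$. The integrals are bounded by $2L\int_t^T|\Theta|dr$. By dominated convergence, $q_k(s)=(g_k-g)(s,\Theta(s))$ satisfies $\|q_k\|_*\to0$. If $(Y_k,Z_k)$ is the solution for $g_k$, then $Y_k-Y$ has drift
$$
g_k(s,Y_k,Z_k,u)-g_k(s,Y,Z,u)+q_k.
$$
The conclusion follows from Lemma \ref{lem:est}(ii).
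\end{proof}

The noise just after time $t$ can be used to choose a control at random. This averages the initial values, and it also averages the squared costs. In the next two lemmas we suppress the argument $g$ of maps defined on $\cG_M$.

\begin{lemma}\label{lem:mix}
Let $u_0,\ldots,u_N:\cG_M\to\cU$ and $p_0,\ldots,p_N:\cG_M\to L^2_{\sF_t}(\Omega;\R)$ be continuous, with $p_j\ges0$ and $\sum_jp_j=1$. For every $\delta>0$ there is a continuous $\tilde u:\cG_M\to\cU$ such that, for all $g$,
$$
\Big\|J(g,\tilde u)-\sum_jp_jJ(g,u_j)\Big\|\les\delta,\qquad
\|\tilde u-u_0\|^2\les\E\sum_jp_j|u_j-u_0|_t^2+\delta.
$$
\end{lemma}

\begin{proof}
For $0<\eps<\tau$, let $\zeta$ be a function of $W(t+\eps)-W(t)$ that is uniformly distributed on $(0,1)$. The events
$$
E_j=\{p_0+\cdots+p_{j-1}\les\zeta<p_0+\cdots+p_j\}
$$
form an $\sF_{t+\eps}$-measurable partition with $\PP(E_j|\sF_t)=p_j$. Define
$$
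\tilde u=u_0\ \text{ on }[t,t+\eps),\qquad\tilde u=\sum_j1_{E_j}u_j\ \text{ on }[t+\eps,T].
$$
Each $1_{E_j}$ is continuous in probability as a function of $g$, so $\tilde u$ is continuous. Its norm is bounded uniformly in $g$ and $\eps$.

Let $(Y_j,Z_j)$ and $(\tilde Y,\tilde Z)$ solve \eqref{frozen} with controls $u_j$ and $\tilde u$. By uniqueness on $[t+\eps,T]$, we have $\tilde Y(t+\eps)=\sum_j1_{E_j}Y_j(t+\eps)$. Hence
$$
\tilde Y(t)-\sum_jp_jY_j(t)=\E_t\sum_j1_{E_j}[Y_j(t+\eps)-Y_j(t)]-\E_t\int_t^{t+\eps}g(s,\tilde Y,\tilde Z,\tilde u)ds.
$$
By \eqref{apriori}, the norm of the right-hand side is at most $O(\sqrt\eps)+\sum_j\|1_{[t,t+\eps]}Z_j\|$. By Lemma \ref{lem:compact}, each $Z_j$ ranges over a compact subset of $L^2_\FF$. This bound therefore tends to zero uniformly in $g$ as $\eps\to0$.

Finally, put $Q_j=\int_t^T|u_j-u_0|^2ds$. Then
$$
\|\tilde u-u_0\|^2\les\sum_j\E[1_{E_j}\E_{t+\eps}Q_j]\les\sum_j\E[p_j\E_tQ_j]+\sum_j\E|\E_{t+\eps}Q_j-\E_tQ_j|.
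$$
The filtration is right-continuous, so the contractions $\E_{t+\eps}$ converge strongly to $\E_t$ on $L^1(\Omega)$. The convergence is uniform on the compact set of all $Q_j$. It remains to choose $\eps$ small.
\end{proof}

We now correct an error in the initial value by using large controls with small probabilities. The squared cost of the correction is only linear in $M$.

\begin{lemma}\label{lem:corr}
Let $u:\cG_M\to\cU$ and $h:\cG_M\to L^2_{\sF_t}(\Omega;\R^n)$ be continuous, and let $\delta>0$. There is a continuous $\tilde u:\cG_M\to\cU$ such that, for all $g$,
\begin{align*}
\|J(g,\tilde u)-J(g,u)-h\|&\les\tfrac12\|h\|+\delta,\\
\|\tilde u-u\|^2&\les K\|h\|\big(1+M+\|\xi\|+\|u\|+\|h\|\big)+\delta.
\end{align*}
\end{lemma}

\begin{proof}
Let $b_1,\ldots,b_{2n}$ be the coordinate vectors of $\R^n$ and their negatives. Then
\begin{equation}\label{basis}
\sum_i\langle h,b_i\rangle^+b_i=h,\qquad\sum_i\langle h,b_i\rangle^+\les\sqrt n\,|h|.
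\end{equation}
For each integer $k\ges0$, let $v_{ik}\in\cU$ be the shift of a control satisfying \eqref{I} with $x=2^kb_i$. Thus $|v_{ik}|_t\les2^{k+1}\kappa$. The $\sF_t$-measurable variable
$$
\rho=1+M+|\xi|_t+|u|_t+|h|
$$
depends continuously on $g$ in $L^2$. Compare \eqref{frozen} with the shift of \eqref{J0} by means of Lemma \ref{lem:est}(i) and \eqref{GM}. Together with \eqref{I} and \eqref{apriori}, this gives $K_0\ges1$ such that
$$
|J(g,v_{ik})-J(g,u)-2^kb_i|\les\frac{2^k}{4\sqrt n}+K_0\rho\quad\text{a.s.}
$$
We select the scale $k$ with the weights
$$
\chi_k=\big(1-|k-\log_2(8\sqrt nK_0\rho)|\big)^+,\qquad\sum_{k\ges0}\chi_k=1.
$$
On $\{\chi_k>0\}$ we have $4\sqrt nK_0\rho<2^k<16\sqrt nK_0\rho$, and therefore
\begin{equation}\label{vertex}
|J(g,v_{ik})-J(g,u)-2^kb_i|\les\frac{2^k}{2\sqrt n},\qquad|v_{ik}-u|_t\les(2\kappa+1)2^k.
\end{equation}
Since $|h|\les\rho$ and $\rho$ ranges over a compact subset of $L^2$, there is $N$ with $\|h\sum_{k>N}\chi_k\|\les\delta/2$ for all $g$. For $k\les N$, set
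$$
p_{ik}=2^{-k}\chi_k\langle h,b_i\rangle^+.
$$
These weights are continuous in $g$, and their sum is at most $|h|/(4K_0\rho)\les1$. By \eqref{basis} and \eqref{vertex},
\begin{gather*}
\Big|\sum_{i,k}p_{ik}[J(g,v_{ik})-J(g,u)]-h\sum_{k\les N}\chi_k\Big|\les\tfrac12|h|,\\
\sum_{i,k}p_{ik}|v_{ik}-u|_t^2\les(2\kappa+1)^2\sqrt n\,|h|\sum_k2^k\chi_k\les K|h|\rho.
\end{gather*}
Apply Lemma \ref{lem:mix} with tolerance $\delta/2$, giving weight $p_{ik}$ to $v_{ik}$ and the remaining weight to $u_0=u$. Since $\E[|h|\rho]\les\|h\|\|\rho\|$, both estimates follow.
\end{proof}

Iteration yields an exact control that depends continuously on the drift.

\begin{lemma}\label{lem:select}
There is a continuous map $S:\cG_M\to\cU$ such that
$$
J(g,S(g))=\eta,\qquad\|S(g)\|^2\les Ka(a+M),\qquad g\in\cG_M.
$$
\end{lemma}

\begin{proof}
Let $u_0=0$. By \eqref{apriori}, $\|\eta-J(g,0)\|\les\eps_0$ with $\eps_0=Ka$. Put $\eps_k=(3/4)^k\eps_0$. Suppose that $u_k$ is continuous and that $h_k=\eta-J(g,u_k)$ satisfies $\|h_k\|\les\eps_k$ on $\cG_M$. By Lemma \ref{lem:compact}, $h_k$ is continuous. Lemma \ref{lem:corr} with $\delta=\eps_k/4$ gives a continuous $u_{k+1}$ with
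$$
\|\eta-J(g,u_{k+1})\|\les\eps_{k+1},\qquad\|u_{k+1}-u_k\|^2\les K\eps_k(a+M+\|u_k\|).
$$
Let $\sigma_k=\max_{j\les k}\sup_g\|u_j\|$, which is finite by compactness. Summing the increments gives
$$
\sigma_k\les K\sqrt{a(a+M+\sigma_k)}.
$$
Hence $\sigma_k^2\les Ka(a+M)$ for all $k$. The increments thus decay geometrically, uniformly in $g$, and $S=\lim_ku_k$ has the required properties.
\end{proof}

To restore the dependence on the law, we measure the state relative to a deterministic uncontrolled particle that moves in the same mean field. This is what makes the frozen drift vanish at the origin, and it is the source of the translation in the next result.

\begin{proposition}\label{prop:suff}
Let $0\les t<T$, assume $({\rm I}_{T-t})$, and let $t_0\in\{t,T\}$. For all $\eta\in L^2_{\sF_t}(\Omega;\R^n)$ and $\xi\in L^2_{\sF_T}(\Omega;\R^n)$, there is a trajectory $\Theta=(X,z,u)$ of \eqref{sys} such that
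$$
X(t)=\eta+y(t),\qquad X(T)=\xi+y(T),\qquad\|\Theta\|\les K(1+\|\eta\|+\|\xi\|),
$$
where the deterministic function $y$ solves $\dot y(s)=f((y(s),0,0),\PP_{\Theta(s)})$ with $y(t_0)=0$.
\end{proposition}

\begin{proof}
For $g\in\cG_M$, let $\Theta_g=(Y,Z,S(g))$ be given by \eqref{frozen}. Then $Y(t)=\eta$ and $Y(T)=\xi$. The map $g\mapsto\Theta_g$ is continuous, and $\|\Theta_g\|^2\les Ka(a+M)$.

Write $\hat y=(y,0,0)$, and let $y=y_g$ solve
$$
\dot y(s)=f(\hat y(s),\mu_s),\qquad\mu_s=\PP_{\hat y(s)+\Theta_g(s)},\qquad y(t_0)=0.
$$
The right-hand side is measurable in $s$ and $2L$-Lipschitz in $y$, so this ODE is well posed in either time direction. Gronwall's inequality gives
$$
\sup_s|y_g(s)|\les K(1+\|\Theta_g\|),\qquad\sup_s|y_g(s)-y_{g'}(s)|\les K\|\Theta_g-\Theta_{g'}\|.
$$
Define a new drift by
$$
\Psi(g)(s,\theta)=f(\hat y(s)+\theta,\mu_s)-f(\hat y(s),\mu_s).
$$
It is $L$-Lipschitz in $\theta$ and vanishes at $\theta=0$. By \eqref{L}, for all $\theta$,
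\begin{align*}
|\Psi(g)(s,\theta)-f_0(\theta)|&\les|f_0(0)|+4L|y_g(s)|+2L\|\Theta_g(s)\|,\\
|\Psi(g)(s,\theta)-\Psi(g')(s,\theta)|&\les4L|y_g(s)-y_{g'}(s)|+2L\|\Theta_g(s)-\Theta_{g'}(s)\|.
\end{align*}
The second inequality shows that $\Psi$ is continuous. The first gives
$$
\int_t^T\sup_\theta|\Psi(g)(s,\theta)-f_0(\theta)|^2ds\les K_1a(a+M).
$$
Since $K_1$ does not depend on $M$, we may take $M=a\max\{1,2K_1,\sqrt\tau\,|f_0(0)|\}$. The last bound is then at most $M^2$, so $\Psi$ maps $\cG_M$ into itself. By the Schauder--Tychonoff theorem it has a fixed point $g$.

For this $g$, set $\Theta=\hat y+\Theta_g$. Then $\PP_{\Theta(s)}=\mu_s$, and $X=y+Y$ satisfies
$$
dX=\big[f(\hat y,\mu_s)+\Psi(g)(s,\Theta_g)\big]ds+ZdW=f(\Theta,\mu_s)ds+ZdW.
$$
Thus $\Theta$ is a trajectory with the stated end points, and $\|\Theta\|\les Ka$.
\end{proof}

\begin{theorem}\label{thm:shape}
Assume \eqref{L}, and let $0<t<T$. The following statements are equivalent:
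\begin{enumerate}[\rm(i)]
\item For all $\eta\in L^2_{\sF_t}(\Omega;\R^n)$ and $\xi\in L^2_{\sF_T}(\Omega;\R^n)$, system \eqref{sys} has a trajectory with $X(t)=\eta$ and $X(T)-\xi$ deterministic.
\item For all such $\eta$ and $\xi$, system \eqref{sys} has a trajectory with $X(t)-\eta$ deterministic and $X(T)=\xi$.
\item The isolated system \eqref{iso} is exactly controllable on $[t,T]$.
\item Condition $({\rm I}_{T-t})$ holds.
\end{enumerate}
In this case the trajectories in {\rm(i)} and {\rm(ii)} can be chosen with $\|\Theta\|\les K(1+\|\eta\|+\|\xi\|)$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:nec}, each of (i) and (ii) implies (iv). The same proposition, applied to the drift $f_0$, shows that (iii) implies (iv). By Proposition \ref{prop:suff}, (iv) implies (i), (ii), and the estimate.

To obtain (iii) from (iv), apply Proposition \ref{prop:suff} to the drift $f_0$ with $t_0=t$. The equation for $y$ is now $\dot y=f_0(y,0,0)$, which does not involve the data. It suffices to use $\xi-y(T)$ in place of $\xi$.
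\end{proof}

Taking $\xi=0$ in (i) shows that, under $({\rm I}_{T-t})$, every square-integrable initial population can be brought to exact consensus at time $T$, whatever the Lipschitz interaction.

\subsection{The initial-time dichotomy}

\begin{theorem}\label{thm:dich}
Assume \eqref{L}. The following statements are equivalent:
\begin{enumerate}[\rm(i)]
\item System \eqref{sys} is exactly controllable on every interval $[t,T]$ with $t>0$.
\item System \eqref{sys} is exactly controllable on every interval $[0,T]$, and the isolated system \eqref{iso} is exactly controllable on every interval $[t,T]$ with $t>0$.
\item For every $\sigma>0$, any two points of $\R^n$ can be joined, in either order, by a trajectory of \eqref{sys} on $[0,\sigma]$; and $({\rm I}_\tau)$ holds for every $\tau>0$.
\end{enumerate}
They remain equivalent if ``every'' is replaced by ``some'' throughout.
\end{theorem}

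\begin{proof}
Suppose that \eqref{sys} is exactly controllable on $[t,T]$ with $t>0$. Using zero controls on $[0,t]$, we see that it is exactly controllable on $[0,T]$. By Theorem \ref{thm:shape}, system \eqref{iso} is exactly controllable on $[t,T]$. So (i) implies (ii) in both versions. Theorem \ref{thm:shape} also shows that (ii) implies (iii).

Now let $\sigma$ and $\tau$ have the properties in (iii). Let $t>0$ and $T=t+\sigma+2\tau$, and fix $\eta$ and $\xi$. Proposition \ref{prop:suff} provides a trajectory on $[t,t+\tau]$ from $\eta$ to some point $x_1\in\R^n$. It also provides a trajectory on $[T-\tau,T]$ from some point $x_2\in\R^n$ to $\xi$. Join $x_1$ to $x_2$ on $[0,\sigma]$, and shift this trajectory to $[t+\tau,T-\tau]$. The drift at time $s$ depends only on $\Theta(s)$ and its law, so the three pieces form a trajectory from $\eta$ to $\xi$. This proves (i) in both versions.
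\end{proof}

\subsection{The positive-time criterion and independence of the interval}

From now on, \eqref{H1} and \eqref{H2} are understood to hold for all proper subspaces $V$ and $U$, including $\{0\}$.

\begin{lemma}\label{lem:H12}
Assume \eqref{O}, \eqref{H1}, and \eqref{H2}. Then \eqref{sys} is exactly controllable on every $[0,T]$.
\end{lemma}

\begin{proof}
Let $(U,V)$ be coarsely invariant, and suppose that $V\ne\R^n$. By \eqref{H1}, there is $c>0$ such that each large $R$ admits $\theta_R\in V\times V\times\R^m$ with $|\theta_R|\les R$ and $|\pi_V^\perp f_0(\theta_R)|\ges cR$. Fix $p\in(0,1/3)$ with $2L\sqrt{2p}\les c/2$. The measure
$$
\mu=p\delta_{\theta_R}+p\delta_{-\theta_R}+(1-2p)\delta_0
$$
is the law of an element of $M_s(U,V)$, and $\mathcal W_2(\mu,\delta_0)\les\sqrt{2p}\,R$. Hence
$$
\big|\pi_V^\perp[f(\theta_R,\mu)-f(0,\mu)]\big|\ges cR/2-|f_0(0)|.
$$
The second quantity in \eqref{parts} is at least $p$ times this number, so it is unbounded. This contradiction shows that $V=\R^n$. Now \eqref{H2} gives $U=\R^n$, and Theorem \ref{thm:zero} applies.
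\end{proof}

\begin{lemma}\label{lem:HI}
If $({\rm I}_\tau)$ holds for some $\tau>0$, then \eqref{H1} holds. Conversely, \eqref{O} and \eqref{H1} imply $({\rm I}_\tau)$ for every $\tau>0$.
\end{lemma}

\begin{proof}
Assume $({\rm I}_\tau)$, and suppose that \eqref{H1} fails for a proper subspace $V$. Write $\pi=\pi_V^\perp$. There are $1\les R_k\to\infty$ and $\eps_k\to0$ such that $|\pi f_0(\theta)|\les\eps_kR_k$ for $\theta\in V\times V\times\R^m$ with $|\theta|\les R_k$. Since $f_0$ has linear growth,
\begin{equation}\label{tail}
|\pi f_0(\theta)|\les\eps_kR_k+KR_k^{-1/2}|\theta|^{3/2},\qquad\theta\in V\times V\times\R^m.
\end{equation}
Take a unit vector $\mathbf e\in V^\perp$ and $\gamma>0$. Let $v$ satisfy \eqref{I} for $x=\gamma R_k\mathbf e$, and let $\Theta=(Y,Z,v)$ solve \eqref{J0}. Then
$$
\|\Theta\|\les K(1+\gamma R_k),\qquad|\pi Y(0)|\ges\tfrac34\gamma R_k-\kappa.
$$
By \eqref{L}, we can write
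$$
\pi f_0(\Theta)=\alpha\,\pi Y+\beta\,\pi Z+h,\qquad h=\pi f_0(\pi_VY,\pi_VZ,v),
$$
with progressively measurable matrix processes $\alpha$ and $\beta$ bounded by $L$. Let $d\Phi=-\Phi\alpha\,ds-\Phi\beta\,dW$ with $\Phi(0)=I_n$, so that $\E\sup_s|\Phi(s)|^4\les K$. It\^o's formula shows that $\Phi\pi Y-\int_0^\cdot\Phi h\,ds$ is a local martingale. Its supremum is integrable, and hence
$$
\pi Y(0)=-\E\int_0^\tau\Phi h\,ds.
$$
By \eqref{tail} and H\"older's inequality with exponents $4$ and $4/3$,
$$
\tfrac34\gamma R_k-\kappa\les K\eps_kR_k+KR_k^{-1/2}(1+\gamma R_k)^{3/2}.
$$
Divide by $R_k$ and let $k\to\infty$. We get $\frac34\gamma\les K\gamma^{3/2}$ with $K$ independent of $\gamma$, which is false for small $\gamma$.

\medskip

Conversely, assume \eqref{O} and \eqref{H1}, and suppose that $({\rm I}_\tau)$ fails. For each $j$ there is $x_j$ for which \eqref{I} has no solution with $\kappa=j$. Testing with $v=0$ shows that $R_j=|x_j|\to\infty$. By the Arzel\`a--Ascoli theorem, we may assume that $x_j/R_j\to x$ and that
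$$
f_j(\theta)=R_j^{-1}f_0(R_j\theta)\to f_\infty(\theta)\quad\text{locally uniformly.}
$$
The limit is odd and $L$-Lipschitz. Let $c_V>0$ be the lower limit in \eqref{H1}. Passing to the limit in $j$ gives
$$
\sup\big\{\dist(f_\infty(\theta),V):\ \theta\in V\times V\times\R^m,\ |\theta|\les R\big\}\ges c_VR,\qquad R>0.
$$
Regarded as a drift that does not depend on the law, $f_\infty$ therefore satisfies \eqref{H1}. Taking Dirac masses shows that it satisfies \eqref{H2} as well. By Lemma \ref{lem:H12}, it has a trajectory $\Theta=(Y,Z,v)$ on $[0,\tau]$ from $x$ to $0$.

The BSDE with drift $f_j$, control $v$, and terminal value zero has initial value $R_j^{-1}J_0(R_jv)$. By Lemma \ref{lem:est} and dominated convergence,
$$
|R_j^{-1}J_0(R_jv)-x|\les K\|f_j(\Theta)-f_\infty(\Theta)\|\to0.
$$
Thus $|J_0(R_jv)-x_j|=o(|x_j|)$, while $\|R_jv\|=\|v\|\,|x_j|$. For large $j$ this contradicts the choice of $x_j$.
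\end{proof}

\begin{theorem}\label{thm:pos}
Assume \eqref{L} and \eqref{O}. The following statements are equivalent:
\begin{enumerate}[\rm(i)]
\item System \eqref{sys} is exactly controllable on $[t,T]$ for all $0<t<T$.
\item System \eqref{sys} is exactly controllable on $[t,T]$ for some $0<t<T$.
\item Conditions \eqref{H1} and \eqref{H2} hold.
\end{enumerate}
The implication {\rm(ii)}$\Rightarrow${\rm(iii)} does not require \eqref{O}.
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). Assume (ii). Theorem \ref{thm:shape} gives $({\rm I}_{T-t})$, and Lemma \ref{lem:HI} then gives \eqref{H1}. Suppose that \eqref{H2} fails for a proper subspace $U$. For the pair $(U,\R^n)$ we have $\Pi F(\vartheta)=\pi_U^\perp\E F(\vartheta)$, so Lemma \ref{lem:obstr} applies. The system is then not exactly controllable on any $[0,T]$, contrary to Theorem \ref{thm:dich}. Hence (iii) holds.

Assume (iii). Lemmas \ref{lem:H12} and \ref{lem:HI} yield statement (iii) of Theorem \ref{thm:dich}, and (i) follows.
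\end{proof}

\section{Comparison with the Linear Theory}\label{sec:rel}

We first specialize the criteria to perturbations of \eqref{lin}. Put $\widehat A=A+\bar A$, $\widehat B=B+\bar B$, and $\widehat C=C+\bar C$. Let $V_*$ be the smallest subspace that contains $\im B$ and is invariant under $A$ and $C$, and let $P$ be a matrix with range $V_*$. For $b=0$ the next result is due to Sun, Yuan, and Zuo \cite{syz}.

\begin{corollary}\label{cor:lin}
Let $f$ be the sum of the linear drift \eqref{lin} and a bounded Lipschitz map $b:\HH\times\mathcal P_2(\HH)\to\R^n$, and let $0<t<T$.
\begin{enumerate}[\rm(i)]
\item System \eqref{sys} is exactly controllable on $[0,T]$ if and only if
$$
\rank(\lambda I_n-\widehat A,\widehat B,\widehat CP)=n\quad\text{for all }\lambda\in\mathbb C.
$$
\item System \eqref{sys} is exactly controllable on $[t,T]$ if and only if $V_*=\R^n$ and
$$
\rank(\lambda I_n-\widehat A,\widehat B,\widehat C)=n\quad\text{for all }\lambda\in\mathbb C.
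$$
\end{enumerate}
\end{corollary}

\begin{proof}
Assumptions \eqref{L}, \eqref{O}, and \eqref{P} hold. A bounded term has no effect on coarse invariance, on \eqref{H1}, or on \eqref{H2}, so we may evaluate these conditions with $b=0$. A linear map with bounded range is zero. Hence $(U,V)$ is coarsely invariant exactly when
$$
AV+CV+\im B\subseteq V,\qquad\widehat AU+\widehat CV+\im\widehat B\subseteq U.
$$
The smallest such pair consists of the reachable subspace of $[\widehat A,(\widehat B,\widehat CP)]$ and $V_*$. In the same way, \eqref{H1} means that $V_*=\R^n$, and \eqref{H2} means that $[\widehat A,(\widehat B,\widehat C)]$ is controllable. The claims follow from Theorems \ref{thm:zero} and \ref{thm:pos} and the classical Hautus test \cite{hautus}.
\end{proof}

The examples below have $n=1$, so that $\{0\}$ is the only proper subspace. The first shows that a nonlinear interaction can create controllability.

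\begin{example}
Consider
$$
dX=\big[u-\E u+\E\varphi(X-\E X)\big]ds+zdW.
$$
If $\varphi$ is linear, then $\E X$ is constant and the system is not exactly controllable. Take instead $\varphi=\arsinh$. The drift is odd and Lipschitz, and $f_0(\theta)=u$ satisfies \eqref{H1}. Let $X$ equal $2R$ with probability $1/3$ and $-R$ with probability $2/3$. Then $\E X=0$, and the mean drift is
$$
\tfrac13\arsinh(2R)-\tfrac23\arsinh R\to-\infty\quad\text{as }R\to\infty.
$$
So \eqref{H2} holds, and the system is exactly controllable on every interval. Its mean is steered through the asymmetry of its distribution.
\end{example}

For linear systems without mean-field terms, exact controllability does not depend on the initial time \cite{syz}. This is false for nonlinear systems.

\begin{example}
Let $dX=\arsinh(u)\,ds+zdW$. Since $\arsinh$ is unbounded, no coarsely invariant pair has $U=\{0\}$. By Theorem \ref{thm:zero}, the system is exactly controllable on every $[0,T]$. Since $\arsinh$ is sublinear, \eqref{H1} fails. With square-integrable controls, the system is therefore not exactly controllable on any interval with $t>0$.
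\end{example}

In the linear case, the positive-time criterion says that $(\R^n,\R^n)$ is the only coarsely invariant pair. For nonlinear drifts this condition is not sufficient, and the isolated system has to be tested separately.

\begin{example}
Let $m=2$, and let the drift be the projection of $u_1$ onto the interval $[-|\E u_2|,|\E u_2|]$. It is odd and Lipschitz. Take $u_2=R$, and take either $u_1=R$ or $u_1=\pm R$ with equal probabilities. These choices show that $(\R,\R)$ is the only coarsely invariant pair. In particular, the system is exactly controllable on every $[0,T]$. However, $f_0=0$. By Theorem \ref{thm:shape}, at positive initial times the system is not even controllable up to translations.
\end{example}

Finally, assumption \eqref{O} cannot be omitted from the sufficiency statements in Theorems \ref{thm:zero} and \ref{thm:pos}.

\begin{example}
The drift $u-\E u+\E|u|$ satisfies \eqref{H1} and \eqref{H2}, and its only coarsely invariant pair is $(\R,\R)$. But $\E X$ is nondecreasing, so the system is not exactly controllable on any interval. Since $f_0(\theta)=u$, Theorem \ref{thm:shape} still gives controllability up to translations.
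\end{example}

\end{document}
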